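# Limits of input weight design for linear Echo State Networks with random sparse orthogonal reservoirs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo State Networks, condition number, random permutations, characteristic polynomials

This article bounds how far input weights can improve the robustness of sparse orthogonal reservoirs. We consider linear networks with one input and $N$ neurons. The reservoir is a scaled product of a uniformly random permutation and any number of uniformly random Givens rotations. With probability tending to one, the controllability matrix has condition number at least $N^{1-o(1)}$ and smallest singular value at most $N^{-3/4+o(1)}$, simultaneously for all unit input vectors and all spectral radii up to 1. Both exponents are attained if at least $5N^2\log N$ rotations are used and the spectral radius is $1-O(1/N)$. For cyclic reservoirs with such a spectral radius, both quantities are of order one.

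## 1. Introduction

The state of a linear Echo State Network (ESN) depends on its last $N$ inputs through the controllability matrix $M$. Strauß et al. (2012) bound the effect of noise on the trained readout in terms of the condition number of $M$. They propose sparse orthogonal reservoir matrices (SORMs), as well as cyclic variants for which $M$ has orthogonal columns. They also stress the choice of the input weights.

For the SORM itself they give no bound. In their delay experiment with 50 neurons, the state correlation matrix has an average condition number of about 1584, against 12 for the cyclic variants. One might hope to close this gap by a better density, a better spectral radius, or input weights fitted to the sampled reservoir.

We show that this is impossible for large linear networks with one input, if the permutation and the rotations are drawn uniformly. The condition number is then at least $N^{1-o(1)}$ for all such choices. The amplification of noise at fixed input strength is at least $N^{1-o(1)}$ for random input weights and at least $N^{3/4-o(1)}$ for the best ones. All three exponents are attained by densely rotated reservoirs with spectral radius $1-O(1/N)$.

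The difficulty is that a SORM may have a bounded average number of connections per neuron, and no formula for its eigenvalue distribution is available. We therefore insert the links of the permutation one at a time and follow the characteristic polynomial as a martingale.

Section 2 fixes the notation. Section 3 describes the reservoirs and input weights and discusses earlier work. The lower bounds are derived in section 4, and section 5 shows when they are attained.

## 2. Echo State Networks

We study the network
$$x(n+1)=Wx(n)+w\,u(n+1),\qquad W=\lambda W_0,$$
where $W_0\in\mathbb R^{N\times N}$ is orthogonal, $0<\lambda\le1$, and $w\in\mathbb R^N\setminus\{0\}$. Put
$$M=(w\,|\,Ww\,|\dots|\,W^{N-1}w),\qquad \tau=\min\{N,(1-\lambda)^{-1}\},$$
and write $M_0$ for $M$ at $\lambda=1$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The norm of a polynomial is that of its coefficient vector.

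**Definition 1.** The *condition number* and the *noise gain* are
$$\operatorname{cond}(M)=\|M\|\,\|M^{-1}\|,\qquad \operatorname{gain}(M)=\|w\|\,\|M^{-1}\|.$$
Both are infinite if $M$ is singular.

As in Strauß et al. (2012), older inputs count as part of the disturbance of the state. The gain is then the worst error in recovering the last $N$ inputs by $M^{-1}$, if the disturbance has norm $\|w\|$. Clearly $\operatorname{gain}(M)\le\operatorname{cond}(M)$. For the CyclicSORM and the RingOfNeurons of that article, both equal $\lambda^{1-N}$.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $N\to\infty$. The letter $C$ denotes constants which may depend on fixed parameters but not on $N$.

## 3. Construction

### 3.1. Sparse and orthogonal reservoirs

Strauß et al. (2012) leave the distribution of the rotations open. We take it to be uniform, and we prescribe the number $t$ of rotations instead of the final density.

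> **Algorithm SORM:**
> 1. Start with a uniformly random permutation matrix $P$.
> 2. Draw a coordinate plane and an angle uniformly and independently. Multiply by the corresponding rotation from the left or from the right, the side being fixed in advance.
> 3. Perform step 2 a total of $t$ times.

The result is $W_0=UPV=QP$ with $Q=U(PVP^T)$. Conjugation by $P$ preserves the law of $V$. Hence $Q$ is a product of $t$ independent uniform rotations and is independent of $P$. The expected number of connections per neuron is at most $(1+2/N)^t$.

For a matrix $X$ let $G(X)=\sum_{p,q}|X_{pq}|^4$. We call an orthogonal $Q$ *$c$-spreading* if $G(Q)\le(1-c)N$. For contractions $X,X'$ we have
$$|G(X)-G(X')|\le 2\sum_{p,q}(|X_{pq}|^2+|X'_{pq}|^2)\,|X_{pq}-X'_{pq}|\le 8\operatorname{rank}(X-X').\tag{1}$$
For the last step, insert the singular value decomposition of $X-X'$ and use that a doubly substochastic matrix has norm at most 1.

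**Lemma 2.** For every $\eta>0$ there is $c>0$ with the following property. For all large $N$ and all $t\ge0$, with probability at least $1-\eta$, either $Q$ is $c$-spreading or $M$ is singular for all $w$ and $\lambda$.

*Proof.* First let $t<c_0N$, so that the rotations involve $k\le2c_0N$ coordinates. Build $P$ by successive insertion into cycles, starting with these coordinates. The number of cycles avoiding them is a sum of independent Bernoulli variables with means $1/j$, $k<j\le N$. For small $c_0$ it is at least 2 with probability at least $1-\eta$. The indicator vectors of two such cycles are fixed by $W_0$, and a repeated eigenvalue makes $M$ singular.

Now let $t\ge c_0N$. A uniform rotation of $(x,y)$ turns $x^4+y^4$ into $\frac34(x^2+y^2)^2$ on average. Thus one rotation changes $G$ on average by
$$-\frac{G}{2N}+\frac{3(N-G)}{2N(N-1)},$$
which gives $\mathbb EG(Q)\le Ne^{-t/(2N)}+6$. For $t\ge N\log N$, apply Markov's inequality. Otherwise use Chebyshev's inequality, since (1) and the Efron–Stein inequality give $\operatorname{Var}G(Q)\le Ct$. ∎

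### 3.2. Tuned input weights

Suppose that $W_0$ has distinct eigenvalues $z_1,\dots,z_N$.

> **Algorithm TunedInput:**
> 1. Choose orthonormal eigenvectors $v_j$, real for real eigenvalues and conjugate for conjugate ones.
> 2. Compute the Lagrange polynomials $\ell_j$ of degree $N-1$ with $\ell_j(z_k)=\delta_{jk}$.
> 3. Set $w=\sum_j\|\ell_j\|^{1/2}v_j$.

**Lemma 3.** This $w$ is real and minimizes $\|w\|\,\|M_0^{-1}\|_F$. The minimum is $\sum_j\|\ell_j\|$.

*Proof.* Conjugate eigenvalues have equal $\|\ell_j\|$, so $w$ is real. For any input vector, $\ell_j(W_0)w=(v_j^*w)v_j$. Therefore $\|M_0^{-1}\|_F^2=\sum_j\|\ell_j\|^2/|v_j^*w|^2$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 3.3. Related publications

White et al. (2004) compared the memory of random orthogonal networks and shift registers under noise. Ballarin et al. (2024) show that the exact linear memory capacity is neutral to the input weights, and they trace apparent losses of memory to ill-conditioned Krylov matrices.

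Pan (2016) bounds the condition number of Vandermonde matrices from below through the node polynomial. Our Lemma 5 is in that spirit, but it is uniform over the row scalings produced by input weights. Tucci and Whiting (2014) treat independent random nodes. We know of no earlier polynomial lower bound for SORMs that holds for all input weights.

On the unit circle, the characteristic polynomial has maximum $N^{1+o(1)}$ for Haar unitary matrices (Arguin et al. (2017)). For permutation matrices it has maximum $N^{x_0+o(1)}$ with $x_0\approx0.652$ (Cook and Zeitouni (2020)). Theorem 6 shows that any spreading factor changes the exponent of a random permutation to 1.

The last step of its proof adapts the truncated second moment argument of Berestycki (2017). The recursion used for Theorem 9(a) is the Szegő recursion with independent coefficients, as in Killip and Nenciu (2004).

## 4. Estimation of errors

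**Theorem 4 (Lower bounds).** Fix $\varepsilon,c>0$. Let $W_0$ be a SORM with any number $t=t(N)\ge0$ of rotations, or let $W_0=QP$ with a deterministic $c$-spreading $Q$ and a uniform permutation matrix $P$. Then w.h.p., for all $\lambda\in(0,1]$ and all $w\neq0$,
$$\operatorname{cond}(M)\ \ge\ N^{-\varepsilon}\,\tau\,\lambda^{1-N}\ \ge\ N^{1-\varepsilon},\tag{2}$$
$$\operatorname{gain}(M)\ \ge\ N^{1/4-\varepsilon}\,\tau^{1/2}\lambda^{1-N}\ \ge\ N^{3/4-\varepsilon}.\tag{3}$$
If $w$ is uniform on the unit sphere and independent of $W_0$, then w.h.p. $\operatorname{gain}(M)\ge N^{1-\varepsilon}$ for all $\lambda\in(0,1]$.

We derive this from three statements, which are proved in the appendix. Put
$$\Phi(z)=\det(I-zW_0),\qquad Z_\gamma(r)=\frac1{2\pi}\int_0^{2\pi}|\Phi(re^{i\theta})|^\gamma\,d\theta .$$
Since $\Phi$ has no zeros in the open unit disc, $Z_\gamma$ is nondecreasing for every real $\gamma$, and $Z_\gamma(0)=1$. The first statement eliminates the input weights.

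**Lemma 5.** For every orthogonal $W_0$, all $\lambda\in(0,1]$ and all $w\ne0$,
$$\operatorname{cond}(M)\ge\tfrac14\lambda^{1-N}Z_2(1-\tfrac1\tau)^{1/2}\,Z_{-2}(1-\tfrac1\tau)^{1/2},$$
$$\operatorname{gain}(M)\ge\tfrac14\lambda^{1-N}Z_2(1-\tfrac1\tau)^{1/2}\,Z_{-1}(1-\tfrac1N).$$

A robust reservoir thus needs a characteristic polynomial of nearly constant modulus, such as $1-z^N$ on the circle of radius $1-1/N$. The random permutation prevents this.

**Theorem 6 (Integral means).** Fix $\varepsilon,c>0$, $\alpha\in(0,1]$ and $\gamma\in[-2,2]$. Let $W_0=QP$ with a deterministic $c$-spreading $Q$ and a uniform $P$. Then w.h.p., uniformly in $Q$,
$$Z_\gamma(1-N^{-\alpha})\ge N^{\alpha\gamma^2/4-\varepsilon},\qquad N^{1-\varepsilon}\le\max_{|z|=1}|\Phi(z)|\le N^{1+\varepsilon}.$$

**Lemma 7.** Let $W_0$ be any orthogonal matrix and let $w$ be uniform on the unit sphere. Then w.h.p., uniformly in $W_0$, either $\|M_0^{-1}\|\ge N^2$ or $\|M_0\|\le C\log N$.

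*Proof of Theorem 4.* By Lemma 2 we may condition on a spreading $Q$. Apply Theorem 6 with $\gamma=\pm2$ on a finite grid of values $\alpha$ of mesh at most $\varepsilon$. By monotonicity, w.h.p. $Z_{\pm2}(1-1/\tau)\ge\tau N^{-2\varepsilon}$ for all $\tau\in[1,N]$. Theorem 6 also gives $Z_{-1}(1-1/N)\ge N^{1/4-\varepsilon}$. After renaming $\varepsilon$, Lemma 5 yields the first inequalities in (2) and (3).

The second ones follow from $\tau\lambda^{1-N}\ge N$. This is clear for $\tau=N$, and otherwise $\lambda^{1-N}\ge1+(N-1)/\tau$.

The last assertion follows from (2) and Lemma 7, because $\|M\|\le\|M_0\|$ and $\|M^{-1}\|\ge\|M_0^{-1}\|$. ∎

**Remark 8.** For deterministic orthogonal $U,V$, the matrix $UPV$ is orthogonally similar to $(VU)P$. So hand-picked rotations obey the same bounds whenever $VU$ is spreading. The CyclicSORM avoids them because it has $VU=I$.

## 5. Attaining the bounds

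**Theorem 9.** Fix $\varepsilon>0$. Let $W_0$ be Haar distributed on $O(N)$, or a SORM with $t\ge5N^2\log N$. Let $\lambda=1-O(1/N)$. Then w.h.p.

(a) an independent uniform unit vector $w$ gives $\operatorname{cond}(M)\le N^{1+\varepsilon}$;

(b) the algorithm TunedInput gives $\operatorname{gain}(M)\le N^{3/4+\varepsilon}$.

The proof is in the appendix. Table 1 combines this theorem with Theorem 4.

| Reservoir and input weights | $\operatorname{cond}(M)$ | $\operatorname{gain}(M)$ |
|---|---|---|
| RingOfNeurons, CyclicSORM | $\Theta(1)$ | $\Theta(1)$ |
| SORM, random $w$ | $N^{1+o(1)}$ | $N^{1+o(1)}$ |
| SORM, minimum over $w$ | $N^{1+o(1)}$ | $N^{3/4+o(1)}$ |

Table 1: Orders of magnitude for $\lambda=1-O(1/N)$. The SORM entries are lower bounds for every $t$ and are attained for $t\ge5N^2\log N$.

## 6. Conclusions and outlook

For large linear SORMs with one input and uniformly drawn permutation and rotations, we have shown:

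- No number of rotations, spectral radius or input vector brings the exponent of the condition number below 1.
- At every spectral radius, the noise gain exceeds that of the ring by a factor of at least $N^{1/4-o(1)}$.
- Under the assumptions of Theorem 9, tuning the input weights lowers the gain by a factor $N^{1/4+o(1)}$, and this is optimal.

Two questions are not answered here.

**Upper bounds for sparse reservoirs.** The matching upper bounds need many rotations. We have not determined the smallest $t$ for which the exponents 1 and $3/4$ are attained.

**Other state models.** The results concern $M$. They make no claim about the state covariance over an infinite horizon or about nonlinear activations.

## References

Arguin, L.-P., Belius, D., and Bourgade, P. (2017). Maximum of the characteristic polynomial of random unitary matrices. *Communications in Mathematical Physics*, 349. arXiv:1511.07399.

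Ballarin, G., Grigoryeva, L., and Ortega, J.-P. (2024). Memory of recurrent networks: Do we compute it right? *Journal of Machine Learning Research*, 25. arXiv:2305.01457.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electronic Communications in Probability*, 22.

Cook, N. and Zeitouni, O. (2020). Maximum of the characteristic polynomial for a random permutation matrix. *Communications on Pure and Applied Mathematics*, 73. arXiv:1806.07549.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Katz, N. M. and Sarnak, P. (1999). *Random Matrices, Frobenius Eigenvalues, and Monodromy*. American Mathematical Society.

Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices*, 2004(50).

Oliveira, R. I. (2009). On the convergence to equilibrium of Kac's random walk on matrices. *Annals of Applied Probability*, 19:1200–1231.

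Pan, V. Y. (2016). How bad are Vandermonde matrices? *SIAM Journal on Matrix Analysis and Applications*, 37. arXiv:1504.02118.

Strauß, T., Wustlich, W., and Labahn, R. (2012). Design strategies for weight matrices of Echo State Networks. *Neural Computation*, 24.

Tucci, G. H. and Whiting, P. A. (2014). Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. *Journal of Theoretical Probability*, 27. arXiv:1202.3184.

White, O. L., Lee, D. D., and Sompolinsky, H. (2004). Short-term memory in orthogonal neural networks. *Physical Review Letters*, 92:148102.

## A. Appendix

**Proof of Lemma 5.** Assume that $M$ is regular, and let $y^T$ be the last row of $M_0^{-1}$. Write $y=p(W_0)w$ and $W_0y=\tilde p(W_0)w$ with polynomials of degree less than $N$. The coefficient of $z^{N-1}$ in $p$ is $y^Ty$. Since $w$ is a cyclic vector,
$$zp(z)-\tilde p(z)=\|y\|^2\det(zI-W_0).$$
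Consider the norm $(\sum_kf_k^2\lambda^{-2k})^{1/2}$ on polynomials $f$. In this norm, $p$ and $\tilde p$ have size at most $\|M^{-1}\|\|y\|$, and the determinant has size $\lambda^{-N}Z_2(\lambda)^{1/2}$. With $r=1-1/\tau\le\lambda$, the triangle inequality gives
$$\|M^{-1}\|\ge\tfrac12\lambda^{1-N}\|y\|\,Z_2(r)^{1/2}.\tag{4}$$

Put $h_n=y^TW_0^{N-1+n}w$ for $n\in\mathbb Z$. Then $h_0=1$ and $h_n=0$ for $-N<n<0$. By the Cayley–Hamilton theorem, the coefficients of $\Phi$ satisfy $\sum_k\Phi_kh_{n-k}=0$ for all $n$. Thus $\sum_{n\ge0}h_nz^n=1/\Phi(z)$.

Each row vector $(\lambda^kh_{jN+k})_{0\le k<N}=y^TW_0^{N-1+jN}M$ has norm at most $\|y\|\|M\|$. By Parseval's identity,
$$Z_{-2}(r)\le\|y\|^2\|M\|^2\sum_{j\ge0}r^{2jN}\le\frac{\|y\|^2\|M\|^2}{1-e^{-2}}.$$
Together with (4), this proves the first bound.

Orthogonality gives $\Phi_N=\pm1$ and $\Phi_{N-k}=\Phi_N\Phi_k$. So $n\mapsto h_{-N-n}$ obeys the same recursion, and comparing initial values gives $h_{-N-n}=-\Phi_Nh_n$. For $z=\rho e^{i\theta}$ with $\rho=1-1/N$ we obtain
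$$\Big|\sum_{n\in\mathbb Z}h_n\rho^{|n|}e^{in\theta}\Big|=\Big|\frac1{\Phi(z)}-\frac{\Phi_N\bar z^N}{\Phi(\bar z)}\Big|\ge\frac{1-e^{-1}}{|\Phi(z)|}.$$
By the spectral theorem, the sum is the Poisson integral of a measure of total variation at most $\|y\|\|w\|$. Hence $(1-e^{-1})Z_{-1}(\rho)\le\|y\|\|w\|$, and (4) gives the second bound. ∎

**Proof of Lemma 7.** Let $z_j,v_j$ be the eigenvalues and orthonormal eigenvectors. By concentration on the sphere, w.h.p. $|v_j^*w|^2\le C(\log N)/N$ for all $j$.

Divide the circle into $\lceil2\pi N\rceil$ equal arcs, and suppose that one arc contains $k\ge2$ eigenvalues. Expand $z_j^l=e^{il\theta_0}e^{il(\theta_j-\theta_0)}$ to Taylor degree $k-2$ about a point $\theta_0$ of that arc. The $k$ rows $v_j^*M_0$ then lie within $\sqrt N/(k-1)!$ of a matrix of rank less than $k$. So $\|M_0^{-1}\|<N^2$ forces $k\le C\log N$.

On an arc $\Gamma$, a polynomial $p$ satisfies $\sup_\Gamma|p|^2\le|\Gamma|^{-1}\int_\Gamma|p|^2+2\int_\Gamma|pp'|$. For degree less than $N$, these bounds sum to at most $CN\|p\|^2$. Therefore
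$$\|p(W_0)w\|^2=\sum_j|v_j^*w|^2|p(z_j)|^2\le C(\log N)^2\|p\|^2.\qquad∎$$

We now prepare the proof of Theorem 6. Let $X$ be an $m\times m$ matrix with $X_{ij}\ne1$. *Closing* $X$ at $(i,j)$ is the usual feedback connection of output $i$ to input $j$. It produces
$$X'_{pq}=X_{pq}+\frac{X_{pj}X_{iq}}{1-X_{ij}}\qquad(p\ne i,\ q\ne j).$$
Let $T_Xx$ be the vector $x\in\mathbb C^{m-1}$ with the number $\sum_{q\ne j}X_{iq}x_q/(1-X_{ij})$ inserted at position $j$. Then $XT_Xx$ is $X'x$ with the same number inserted at position $i$. Hence two matrices closed at the same place satisfy
$$I-V'^*U'=T_V^*(I-V^*U)T_U.\tag{5}$$
In particular, closing preserves contractions. It also preserves the property $X\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the all-ones vector. For a contraction this property implies $X^*\mathbf 1=\mathbf 1$.

Suppose that row $j$ and column $i$ of a matrix $P$ vanish except for $P_{ji}=1$, and delete them to get $\hat P$. The Schur complement formula gives
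$$\det(I-XP)=(1-X_{ij})\det(I-X'\hat P).\tag{6}$$

We generate $P=P_N$ from independent uniform pairs $(i_m,j_m)\in\{1,\dots,m\}^2$, $m=N,\dots,2$. The permutation matrix $P_m$ has a one at $(j_m,i_m)$, and $\hat P_m=P_{m-1}$. Then $P$ is uniform. Time thus runs downwards, and $\mathbb E_m$ denotes expectation given the pairs with index greater than $m$. Let $J_m=\mathbf 1\mathbf 1^T/m$ and $\mu=\mathbf 1^TQ\mathbf 1/N\in[-1,1]$.

Pass to a real orthonormal basis with first vector $\mathbf 1/\sqrt N$, and close $zQ$ at $(1,1)$. Let $S_N(z)$ be the direct sum of 1 and the result, written in the original basis. It differs from $zQ$ by a matrix of rank at most one. Let $S_{m-1}$ be $S_m$ closed at $(i_m,j_m)$, and put
$$A_m=S_m-J_m,\qquad a_m=\frac m{m-1}(A_m)_{i_mj_m},\qquad D_m(z)=(1-\mu z)\prod_{k>m}(1-a_k(z)).$$

**Lemma 10.** On $|z|<1$, each $S_m$ is analytic and contractive, has row and column sums 1, and satisfies $S_m(0)=J_m$ and $S_m(\bar z)=\overline{S_m(z)}$. Moreover $\Phi=D_1$.

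*Proof.* The first assertions follow by induction. Closing is always possible: an entry of $S_m$ is bounded by 1 and equals $1/m<1$ at 0, so it omits the value 1.

Formula (6) in the rotated basis gives $\Phi=(1-\mu z)\det(I-A_NP)$. The matrix $I-S_mP_m$ has zero row and column sums, so all its cofactors are equal. Since $I-A_mP_m=I-S_mP_m+J_m$, their common value is $\det(I-A_mP_m)/m$. Take the Schur complement of the entry $(i_m,i_m)$ inside a principal cofactor containing it. This gives
$$\frac{\det(I-A_mP_m)}m=\big(1-(S_m)_{i_mj_m}\big)\frac{\det(I-A_{m-1}P_{m-1})}{m-1}.$$
Finally, $\frac m{m-1}\big(1-(S_m)_{i_mj_m}\big)=1-a_m$ and $A_1=0$. ∎

Define
$$F_m(z,\zeta)=\tfrac1m\operatorname{tr}S_m(z)S_m(\zeta)^*,\qquad g_m(z)=\tfrac1mG(S_m(z)).$$
Since $A_m=(I-J_m)S_m(I-J_m)$, we have $|a_m|\le1$ and $\mathbb E_ma_m=0$. Direct computation and the Cauchy–Schwarz inequality give
$$\mathbb E_m\,a_m(z)\overline{a_m(\zeta)}=\frac{mF_m(z,\zeta)-1}{(m-1)^2},\qquad \mathbb E_m|a_m|^2\le\frac1{m-1},\qquad \mathbb E_m|a_m|^3\le\frac Cm\Big(\sqrt{g_m}+\frac1m\Big).\tag{7}$$
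Consequently, for every orthogonal $Q$,
$$\mathbb E|D_m(z)|^2\le4N/m,\qquad \mathbb E|\Phi(z)|^6\le N^C.\tag{8}$$

From now on $Q$ is $c$-spreading. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$, uniformly in $Q$ and in the fixed points $z,\zeta$.

**Lemma 11.** Fix $\delta\in(0,1)$. Let $f_m$ be $F_m(z,\zeta)$ or $g_m(z)$, and put $\Delta_m=m(1-f_m)$. Then w.o.p., for all $m\ge N^\delta$,
$$|f_m|\le\frac{4m}{|\Delta_N|}+4m^{-1/3},\qquad|\Delta_m|\le5\max\{|\Delta_N|,N^\delta\}.$$
Here $\Delta_N=N(1-z\bar\zeta)+O(1)$ in the first case, and $\Delta_N\ge cN-8$ in the second.

*Proof.* The initial values follow from $\operatorname{rank}(S_N-zQ)\le1$ and (1). Let $\eta=\Delta_{m-1}-\Delta_m$. We first show
$$|\eta|\le C,\qquad\mathbb E_m|\eta|\le\frac{C|\Delta_m|}m,\qquad\Big|\mathbb E_m\eta+\frac{\Delta_m^2}{m^2}\Big|\le\frac{C|\Delta_m|^{1/2}}m,\tag{9}$$
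where the last two bounds assume $|\Delta_m|\ge1$ in the first case and $\Delta_m\ge cm/8$ in the second. Closing deletes a row and a column and adds a matrix of rank at most one and norm at most 2. This gives $|\eta|\le C$. Write $(i,j)=(i_m,j_m)$.

*First case.* Put $U=S_m(z)$, $V=S_m(\zeta)$, $s=U_{ij}$ and $s'=\overline{V_{ij}}$. The matrices $K=I-V^*U$ and $\tilde K=I-UV^*$ have trace $\Delta_m$. Each is the identity minus a contraction, so $\|K\|_F^2,\|\tilde K\|_F^2\le2|\Delta_m|$. Take the trace in (5) and use $\sum_{q\ne j}U_{iq}\overline{V_{iq}}=1-\tilde K_{ii}-ss'$. The result is
$$\eta=-\frac{K_{jj}\tilde K_{ii}}{(1-s)(1-s')}+\frac{(UK)_{ij}}{1-s}+\frac{(KV^*)_{ji}}{1-s'}.$$
The event $\max(|s|,|s'|)>1/2$ has probability at most $8/m$ and contributes $O(1/m)$ to all means. Under $\mathbb E_m$:

- $K_{jj}\tilde K_{ii}$ has mean $\Delta_m^2/m^2$ and root mean square at most $2|\Delta_m|/m$;
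- the other two numerators have root mean square at most $(2|\Delta_m|)^{1/2}/m$;
- $s$ and $s'$ have root mean square at most $m^{-1/2}$.

As $1\le|\Delta_m|\le2m$, we get $\mathbb E_m|\eta+K_{jj}\tilde K_{ii}|\le C|\Delta_m|^{1/2}/m$. This proves (9).

*Second case.* Put $S=S_m(z)$, $R_i=\sum_q|S_{iq}|^4$, $R'_j=\sum_p|S_{pj}|^4$ and $B_{pq}=|S_{pq}|^2S_{pq}$. For bounded $x,y$,
$$|x+y|^4=|x|^4+4|x|^2\operatorname{Re}(\bar xy)+|y|^4+O(|x||y|^2).$$
If $|S_{ij}|\le1/2$, summing this over the entries of the closed matrix gives
$$\eta=-(1-R_i)(1-R'_j)+O\Big(|S_{ij}|+|(SB^*S)_{ij}|+\sum_{p,q}|S_{pq}||S_{pj}|^2|S_{iq}|^2\Big).$$
If $|S_{ij}|>1/2$, the formula holds because $\eta$ is bounded. The main term has mean $-\Delta_m^2/m^2$. Each error term has mean at most $m^{-1/2}$, since $\|B\|_F\le\|S\|_F\le m^{1/2}$ and $\sum|S_{pq}|\le m^{3/2}$. This proves (9).

*Iteration.* Suppose that $|\Delta_N|\ge N^\delta$. Put
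$$d_m=\min\{m,|\Delta_N|\},\qquad H_m=\frac1m-\frac1N+\frac1{\Delta_N}.$$
From $|f_N|\le1$ we get $\operatorname{Re}(1/\Delta_N)\ge1/(2N)$, and therefore $1/(2d_m)\le|H_m|\le2/d_m$. We claim that w.o.p.
$$|1/\Delta_m-H_m|\le d_m^{-4/3}\qquad\text{for all }m\ge N^\delta.\tag{10}$$

Stop the process at the first violation. Before it, $d_k/4\le|\Delta_k|\le4d_k$, so (9) applies. Use
$$\frac1{\Delta_{k-1}}-\frac1{\Delta_k}=-\frac{\eta}{\Delta_k^2}+O\Big(\frac{|\eta|^2}{d_k^3}\Big).$$
The increments of $1/\Delta_k-H_k$ then have size $O(d_k^{-2})$, conditional mean $O(d_k^{-3/2}/k)$ and conditional variance $O(d_k^{-3}/k)$. Down to time $m$, the means sum to $O(d_m^{-3/2}\log N)$ and the variances to $O(d_m^{-3}\log N)$.

A real martingale with increments bounded by $R$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2Rx))$ (Freedman (1975)). So the first violation occurs at $m$ with probability at most $4\exp(-d_m^{1/3}/(C\log N))$. Summing over $m$ proves (10).

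Now (10) gives $|\Delta_m|\le4d_m$. For $m\le|\Delta_N|$, the bound on $f_m$ follows from $f_m=\Delta_m(1/\Delta_m-1/m)$ and $|1/\Delta_N-1/N|\le1/|\Delta_N|$. For larger $m$ it is trivial.

If $|\Delta_N|<N^\delta$, the bound on $f_m$ is again trivial. For the bound on $\Delta_m$, start the same argument at the first time $n\ge N^\delta$ with $|\Delta_n|\ge N^\delta$, if there is one. At that time $|\Delta_n|\le N^\delta+C$. ∎

The next lemma controls the last steps, where concentration fails.

**Lemma 12.** Let $y_m=\|A_m(z)\|_F^2/m$. Given the pairs with index greater than $m$, the probability that $\max_{k\le m}y_k\ge s$ is at most $Cy_m/s$.

*Proof.* Write $A=A_m(z)$, $x=\|A\|_F^2$, $x'=\|A_{m-1}(z)\|_F^2$ and $B=AA^*A$. Let $R_i$ and $R'_j$ be the squared norms of row $i$ and column $j$ of $A$. Multiplication by $I-J_{m-1}$ on both sides removes all terms depending on only one index. Hence
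$$x'\le\sum_{p\ne i,\,q\ne j}\Big|A_{pq}+\frac{A_{pj}A_{iq}}{1-1/m-A_{ij}}\Big|^2.$$
For $|A_{ij}|\le1/4$, expansion gives
$$x'\le x-R_i-R'_j+\tfrac{2m}{m-1}\operatorname{Re}B_{ij}+C|A_{ij}|\big(|A_{ij}|+|B_{ij}|+R_i+R'_j\big)+CR_iR'_j.$$
For $|A_{ij}|>1/4$ this also holds, because $x'-x\le C$.

The entries of $B$ sum to zero, $\|B\|_F^2\le x$, and $R_i,R'_j\le1$. Averaging therefore yields
$$\mathbb E_mx'\le x\,\big(1-2/m+C_1m^{-3/2}+C_1y_m/m\big)$$
with a constant $C_1$. As long as $y_m\le1/C_1$, it follows that $\mathbb E_my_{m-1}\le(1+2C_1m^{-3/2})y_m$. The product of these factors is bounded, so optional stopping proves the claim for $s\le1/C_1$. As $y_k\le1$, enlarging $C$ covers all $s$. ∎

We need one more observation. Let $Y_{k-1}=\phi_kY_k$ be a nonnegative adapted process with $\mathbb E_k\phi_k>0$ and $\mathbb EY_1^2\le N^C$. For deterministic $m$ and $\Lambda$,
$$\prod_{k\le m}\mathbb E_k\phi_k\le\Lambda\ \text{ w.o.p.}\quad\Longrightarrow\quad\mathbb EY_1\le\Lambda\,\mathbb EY_m+o(1).\tag{11}$$
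Indeed, $Y_1/\prod_{k\le m}\mathbb E_k\phi_k$ has mean $\mathbb EY_m$, and the exceptional event contributes $o(1)$ by the Cauchy–Schwarz inequality.

**Proof of Theorem 6.** The upper bound follows from $\max_{|z|=1}|\Phi|^2\le(N+1)Z_2(1)$, (8) and Markov's inequality.

For the lower bounds, fix $0<|\beta|<2$ and $0<\delta<\alpha/20$. Put $b=\beta^2/4$, $\omega=N^{-\delta/7}$ and
$$\rho=1-N^{2\delta-\alpha},\quad n_1=\lceil N^{1-\delta}\rceil,\quad n_2=\lceil N^{1-\alpha+3\delta}\rceil,\quad n_3=\lceil N^{1-\alpha+\delta}\rceil.$$
Let $\sigma$ be normalized arc length on $\Gamma=\{\rho e^{i\theta}:\pi/4\le\theta\le3\pi/4\}$. For $z,\zeta\in\Gamma$ we have $|1-z\zeta|\ge1$ and $|1-z\bar\zeta|\ge|z-\zeta|$. By (7) and Lemma 11, each $z\in\Gamma$ satisfies w.o.p.
$$\begin{aligned}
\mathbb E_k|a_k|^3+|\mathbb E_ka_k^2|&\le\omega/k&&(n_3<k\le n_1),\\
\big|k\,\mathbb E_k|a_k|^2-1\big|&\le\omega&&(n_2<k\le n_1),\\
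y_{n_3}\le F_{n_3}(z,z)&\le\omega.
\end{aligned}\tag{12}$$

*Change of measure.* Put $\xi_k=-\operatorname{Re}a_k(z)$ and
$$e_k(z)=\frac{e^{\beta\xi_k}}{\mathbb E_ke^{\beta\xi_k}},\qquad L_m(z)=\prod_{m<k\le n_1}e_k(z)\quad(n_2\le m\le n_1),\qquad L=L_{n_2}.$$
Then $L_m$ is a martingale of mean 1, and $\mathbb EL^4\le N^C$. Let $\mathbb P^z$ have density $L(z)$. This reweights the steps $n_2<k\le n_1$ by the bounded factors $e_k(z)$ and leaves the other transition laws unchanged. By the Cauchy–Schwarz inequality, (12) still holds w.o.p. under $\mathbb P^z$.

On the event (12), Taylor expansion shows that the reweighted steps satisfy
$$\mathbb E_k^z\xi_k=\frac{\beta+O(\omega)}{2k},\qquad\log\mathbb E_ke^{\beta\xi_k}=\frac{b+O(\omega)}k,\qquad\mathbb E^z_k|a_k|^3+|\mathbb E^z_ka_k^2|=O(\omega/k).$$
For $k\le n_2$ we have $\mathbb E^z_k\xi_k=0$. By Lemma 12, w.h.p. $\mathbb E_k|a_k|^2\le4\sqrt\omega/k$ for all $k\le n_3$. Altogether,
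$$\sum_{k\le n_1}\big(\mathbb E_k^z|a_k|^3+|\mathbb E_k^za_k^2|\big)\to0$$
in $\mathbb P^z$-probability. Stopping before this sum exceeds a small level and applying Markov's inequality shows that $\sum_{k\le n_1}|a_k|^3\to0$ as well.

In particular, w.h.p. these $a_k$ are all at most $1/2$ in modulus, so that $\log|1-a_k|=\xi_k-\frac12\operatorname{Re}a_k^2+O(|a_k|^3)$. The martingale parts of $\sum\xi_k$ and $\sum a_k^2$ have variance $O(\log N)$. Doob's inequality now gives, in $\mathbb P^z$-probability and uniformly in $z\in\Gamma$,
$$\max_{n_2\le m\le n_1}\Big|\log L_m-b\log\frac{n_1}m\Big|=o(\log N),\qquad\log\Big|\frac{\Phi(z)}{D_{n_1}(z)}\Big|=\frac\beta2\log\frac{n_1}{n_2}+o(\log N).\tag{13}$$

*First moment.* The function $D_{n_1}$ has the same law under $\mathbb P$ and $\mathbb P^z$. It is an analytic factor of $\Phi$ with $D_{n_1}(0)=1$, so $\log|D_{n_1}|$ has mean zero on $|z|=\rho$. By (8) and Jensen's inequality, the expected circular mean of its absolute value is at most $\log(1+4N/n_1)\le2\delta\log N$. As $\Gamma$ is a quarter of the circle,
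$$\int\mathbb P\Big(\big|\log|D_{n_1}(z)|\big|>\sqrt\delta\log N\Big)\,d\sigma(z)\le8\sqrt\delta.\tag{14}$$
Let $\mathcal G(z)$ be the event that $L_m(z)\le(N/m)^b$ for all $n_2\le m\le n_1$ and that
$$\Big|\log|\Phi(z)|-\frac{\alpha\beta}2\log N\Big|\le2\sqrt\delta\log N.\tag{15}$$
Put $X=\int L(z)1_{\mathcal G(z)}\,d\sigma(z)$. Since $4\delta<\sqrt\delta$, (13) and (14) give $\mathbb EX\ge1-8\sqrt\delta-o(1)$.

*Second moment.* Let $\kappa=\delta(1-b)/2$. For $z,\zeta\in\Gamma$ put $d=|z-\zeta|$, and let $m$ be the point of $[n_2,n_1]$ nearest to $\lceil N^{1-\kappa}d\rceil$. Taylor expansion and (7) give
$$\mathbb E_k\,e_k(z)e_k(\zeta)\le1+\frac Ck\Big(|F_k(z,\zeta)|+|F_k(z,\bar\zeta)|+\sqrt{g_k(z)}+\sqrt{g_k(\zeta)}+\frac1k\Big).$$
By Lemma 11, w.o.p. the bracket is $O(N^{-\kappa}+\omega)$ for all $n_2<k\le m$. So (11) yields
$$\mathbb E\big[L(z)L(\zeta)1_{\mathcal G(z)}\big]\le(1+o(1))\,\mathbb E\big[L_m(z)L_m(\zeta)1_{\{L_m(z)\le(N/m)^b\}}\big]+o(1).$$
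If $d\ge N^{\kappa-\delta}$, then $m=n_1$ and the right side is $1+o(1)$. Otherwise it is at most $C(N/m)^b\le C(N^\kappa/d)^b$. Since $b<1$, these close pairs contribute $O(N^{\kappa-\delta(1-b)})=o(1)$ to the double integral. Hence $\mathbb EX^2\le1+o(1)$.

*Conclusion.* We have $\mathbb E(X-1)^2\le16\sqrt\delta+o(1)$. So $X\ge1/2$ with probability at least $1-64\sqrt\delta-o(1)$. In that case (15) holds on a set of $\sigma$-measure at least $\frac12N^{-\alpha b}$, because $L\le N^{\alpha b}$ on $\mathcal G(z)$. Therefore
$$Z_\gamma(1-N^{-\alpha})\ge Z_\gamma(\rho)\ge\tfrac18N^{\alpha(\gamma\beta/2-\beta^2/4)-4\sqrt\delta}.$$
Choose $\beta$ close to $\gamma$, and then $\delta$ arbitrarily small. For the maximum, take $\alpha=1$ and $\beta$ close to 2 in (15), and apply the maximum principle. ∎

For Theorem 9(b) we need upper bounds on two moments.

**Lemma 13.** Fix $\varepsilon>0$. Let $W_0$ be as in Theorem 6 or Haar distributed on $O(N)$. For large $N$ and all $|z|=|\zeta|=1$,
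$$\mathbb E|\Phi(z)|\le N^{1/4+\varepsilon},\qquad\mathbb E|\Phi(z)||\Phi(\zeta)|^2\le\frac{N^{5/4+\varepsilon}}{(|1-z\bar\zeta|+1/N)(|1-z\zeta|+1/N)}.$$

*Proof.* We prove the bounds uniformly in the open disc, and they extend by continuity. For $|a|\le1$,
$$|1-a|=1-\operatorname{Re}a+\tfrac14(|a|^2-\operatorname{Re}a^2)+O(|a|^3).$$
Let $\nu\in\{0,1\}$ and $x^-=\max(-x,0)$. By (7), $\mathbb E_k|1-a_k(z)||1-a_k(\zeta)|^{2\nu}$ is at most
$$1+\frac1k\Big[\frac14+\nu+\frac14(\operatorname{Re}F_k(z,\bar z))^-+\nu|F_k(z,\zeta)|+\nu|F_k(z,\bar\zeta)|+C_0\Big(\sqrt{g_k(z)}+\sqrt{g_k(\zeta)}+\frac1k\Big)\Big],$$
where $C_0$ is absolute. Lemma 11 gives w.o.p.
$$\sum_k\frac{|F_k(z,\zeta)|}k\le\log\frac1{|1-z\bar\zeta|+1/N}+\delta\log N+C,$$
and likewise with $\bar\zeta$ in place of $\zeta$. It also bounds $\sum_k\sqrt{g_k}/k$ and $\sum_k(\operatorname{Re}F_k)^-/k$ by $\delta\log N+C$. For the latter sum, note that $\operatorname{Re}F_k\ge0$ when $k\ge5\max\{|\Delta_N|,N^\delta\}$. Now apply (8) and (11) with small $\delta$.

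A Haar matrix has the law of $QP$ with an independent Haar matrix $Q$. W.o.p. all entries of $Q$ are at most $1/2$ in modulus, and then $G(Q)\le N/4$. The exceptional $Q$ are covered by (8). ∎

**Proof of Theorem 9.** Since $M=M_0\operatorname{diag}(\lambda^k)$, we may take $\lambda=1$. Normalize $\|w\|=1$. By Lemma 7, it suffices to show that w.h.p. $\|M_0^{-1}\|_F\le N^{1+\varepsilon}$ in (a) and $\|M_0^{-1}\|_F\le N^{3/4+\varepsilon}$ in (b). Let $W_0$ first be Haar distributed.

(a) Let $q_0=w,q_1,\dots$ arise by orthonormalizing $w,W_0w,\dots$. Put $\mathcal K_k=\operatorname{span}(q_0,\dots,q_k)$ and $\tilde q_0=w$. Suppose that $\tilde q_k$ is a unit vector in $\mathcal K_k$ orthogonal to $W_0\mathcal K_{k-1}$. Given $W_0$ on $\mathcal K_{k-1}$, the vector $W_0q_k$ is uniform on the unit sphere of $\mathbb R\tilde q_k\oplus\mathcal K_k^\perp$. So $s_k=\tilde q_k^TW_0q_k$ is independent of the past and distributed as one coordinate of a uniform unit vector in $\mathbb R^{N-k}$. The construction continues with
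$$q_{k+1}=\frac{W_0q_k-s_k\tilde q_k}{\sqrt{1-s_k^2}},\qquad\tilde q_{k+1}=\frac{\tilde q_k-s_kW_0q_k}{\sqrt{1-s_k^2}}.$$

Write $q_k=p_k(W_0)w$ and $\tilde q_k=\tilde p_k(W_0)w$. Then $\|M_0^{-1}\|_F^2=\sum_k\|p_k\|^2$, and $\|p_k\|=\|\tilde p_k\|$ by induction. The variable $s_k$ is symmetric, and $\mathbb E\frac{1+s_k^2}{1-s_k^2}=\frac{N-k-1}{N-k-3}$ for $k\le N-4$. Hence
$$\mathbb E\|p_k\|^2=\frac{(N-1)(N-2)}{(N-k-1)(N-k-2)}\qquad(k\le N-3).$$
These means sum to at most $N^2$. Each of the last two steps multiplies the norm by at most $2/\sqrt{1-s_k^2}$, a finite random variable whose law does not depend on $N$. This proves (a).

(b) We use Weyl's integration formula (see Katz and Sarnak (1999)). On either component of $O(N)$, let $\mathcal R\subseteq\{1,-1\}$ be the set of forced real eigenvalues. The other $n$ eigenangles have on $[0,\pi]^n$ the density
$$\frac{1+1_{\{\mathcal R=\emptyset\}}}{n!\,(2\pi)^n}\prod_{j<k}(2\cos\theta_j-2\cos\theta_k)^2\prod_j\prod_{s\in\mathcal R}|e^{i\theta_j}-s|^2.$$
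Comparing these densities gives two rules. In each, $\Psi$ is the characteristic polynomial of the remaining eigenvalues.

- A pair $e^{\pm i\theta}$ occurs with intensity $|\Psi(e^{i\theta})|^2\,d\theta/(2\pi)$ times the law of $\Psi$ for $O(N-2)$.
- An eigenvalue $s=\pm1$ occurs with weight $|\Psi(s)|/2$ times the law of $\Psi$ for $O(N-1)$.

By Lemma 3 we must bound $\sum_j\|\ell_j\|$. A real eigenvalue $s$ has Lagrange polynomial $\Psi/\Psi(s)$. Its expected contribution is $\frac12\mathbb E\|\Psi\|\le\sqrt N$ by (8). The first rule and (8) also show that w.h.p. no eigenangle has $0<\sin\theta<N^{-2}$.

A nonreal eigenvalue $z=e^{i\theta}$ has Lagrange polynomial $(\zeta-\bar z)\Psi(\zeta)/((z-\bar z)\Psi(z))$. So the remaining eigenvalues contribute on average
$$\frac1{2\pi}\int_{\sin\theta\ge N^{-2}}\mathbb E\Big[|\Psi(z)|\,\big\|(\zeta-\bar z)\Psi(\zeta)\big\|\Big]\frac{d\theta}{\sin\theta}.$$
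By the Cauchy–Schwarz inequality and Lemma 13, the square of this expectation is at most
$$\mathbb E|\Psi(z)|\cdot\int_{|\zeta|=1}|\zeta-\bar z|^2\,\mathbb E|\Psi(z)||\Psi(\zeta)|^2\,\frac{|d\zeta|}{2\pi}\le N^{3/2+o(1)}.$$
The integral over $\theta$ adds a factor $O(\log N)$. Markov's inequality proves (b).

It remains to treat SORMs. By Theorem 1 of Oliveira (2009), a product $Q$ of $t\ge\lceil N^2\log(\pi\sqrt N/\eta)\rceil$ uniform rotations can be coupled with a Haar matrix $H\in SO(N)$ so that $\mathbb E\|Q-H\|_F^2\le\eta^2$. Take $\eta=N^{-4}$. Then $HP$ is Haar distributed on $O(N)$, and w.h.p. $\|QP-HP\|\le N^{-3}$.

For a common unit input vector, the two matrices $M_0$ then differ by at most $N^{-3/2}$ in norm. For $\varepsilon<1/2$, this increases the above bounds on $\|M_0^{-1}\|_F$ by a factor of at most 2. In (b), Lemma 3 shows that the tuned input of $QP$ does at least as well as the one taken from $HP$. ∎
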